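# THE EXACT CONVERGENCE THRESHOLD OF ASYNCHRONOUS MULTISPLITTING SSOR WITH LOCAL SWEEPS FOR LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the asynchronous multisplitting symmetric SOR method for linear complementarity problems with $H_+$-matrices, in which each processor sweeps only its own block and blocks may overlap. For every $1<\omega<2$ we find an explicit threshold $\rho_*(\omega)$ for the spectral radius of the absolute Jacobi matrix. Below it the method converges for all blocks, weights and schedules, and examples show that no larger number has this property. For $\omega\ge 5/3$ the threshold is strictly smaller than for linear systems, and beyond it two synchronous processors can have a fixed point that is not a solution. For matrices with radius below a small number $r$, the known bound $2/(1+r)$ on $\omega$ is replaced by the optimal bound $2-4r^2+O(r^3)$.

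*Key words:* Linear complementarity problem, Matrix multisplitting, Symmetric SOR, Asynchronous iteration, Exact convergence domain.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for a vector $z$ with

$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0 .$$

We assume that $M$ is an $H_+$-matrix, that is, $D=\operatorname{diag}(M)$ has positive diagonal entries and $\rho=\rho(|I-D^{-1}M|)<1$. The problem then has a unique solution $z^*$ (see [2]).

Bai and Huang [3] introduced asynchronous block methods for this problem with two relaxation sweeps per step. Their Theorem 4(c) gives convergence of the symmetric SOR (SSOR) version for $0<\omega<2/(1+\rho)$. The corresponding methods for linear systems were studied by Bai, Wang and Evans [4]. Later work on complementarity problems includes two-step modulus-based multisplitting (Zhang [11]), wider parameter regions for modulus-based AOR (Cvetković and Kostić [8]) and nonstationary multisplitting (Liu and Li [9]). Those papers treat other iterations, and we know of no published improvement of the range in [3].

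Two classical results suggest opposite answers to the question of whether this range can be improved. The bound $2/(1+\rho)$ is sharp for asynchronous point relaxation (Chazan and Miranker [7]). On the other hand, the same bound for sequential SSOR on linear systems (Alefeld and Varga [1]) is far from sharp. Neumaier and Varga [10] showed that the exact bound there is $2$ for $\rho\le1/2$ and $2/(1+\sqrt{2\rho-1})$ otherwise.

We settle the question for the method with local sweeps, stated precisely in Section 2. The threshold $\rho_*(\omega)$ is the minimum of three algebraic functions, each of which is needed. Theorem 1 proves convergence for $\rho<\rho_*(\omega)$. For every $r\in(\rho_*(\omega),1)$, Theorem 3 gives a nonconvergent example with $\rho\le r$, a periodic schedule and no delays. In particular, for $0<r\le2/5$ and $1<\omega<2$, convergence is guaranteed on the class $\rho<r$ if and only if

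$$\omega\le\frac{4}{3+2r-\sqrt{1+4r-4r^2}}=2-4r^2+O(r^3). \tag{1}$$

The restriction (1) is caused by the projection. Without projection, the same method converges for every $\omega\in(1,2)$ when $\rho\le1/3$ (Theorem 2). With projection, it can stay at a wrong answer under every schedule (Theorem 4). Section 6 gives a $2\times2$ problem in which such a wrong answer attracts all nearby starting vectors.

## 2. Description of the Method

Let $J_1,\dots,J_\alpha$ be blocks covering $\{1,\dots,n\}$. Let $E_i=\operatorname{diag}(e^{(i)}_k)\ge0$ be weighting matrices with $\sum_iE_i=I$ and $e_k^{(i)}=0$ for $k\notin J_i$. A *schedule* consists of nonempty sets $J(p)\subseteq\{1,\dots,\alpha\}$ and integers $0\le\tau_i(p)\le p$, for $p=0,1,\dots$, such that every $i$ lies in infinitely many $J(p)$ and $\tau_i(p)\to\infty$.

Write $D^{-1}M=I-A$, $c=-D^{-1}q$ and $[t]_+=\max\{t,0\}$. Throughout, $1<\omega<2$ and

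$$s=\omega-1,\qquad g=\frac1{1-s},\qquad\text{so that}\qquad sg=g-1,\quad \omega g=2g-1,\quad (1-s^2)g=\omega .$$

The *sweeps on a block $J$* map a vector $x$ to a vector $x'=S_J(x)$. Put $y_k=x'_k=x_k$ for $k\notin J$. For $k\in J$ in increasing order, compute

$$y_k=[\omega u_k-sx_k]_+,\qquad u_k=c_k+\sum_{j<k}a_{kj}y_j+\sum_{j>k}a_{kj}x_j. \tag{2}$$

Then, for $k\in J$ in decreasing order, compute

$$x'_k=[\omega v_k-sy_k]_+,\qquad v_k=c_k+\sum_{j<k}a_{kj}y_j+\sum_{j>k}a_{kj}x'_j. \tag{3}$$

**Method 2.1.** *Starting from $z^0\in\mathbb R^n$, compute*

$$z^{p+1}=\sum_{i\in J(p)}E_iS_{J_i}(z^{\tau_i(p)})+\sum_{i\notin J(p)}E_iz^p .$$

This is Method 5.1 of [3] with all four parameters equal to $\omega$ and with the block splittings of [3, Section 6]. The sums in its second sweep are read as running over $j>k$, in agreement with [3, (17)].

**Remark.** The statement of Method 5.1 defines the intermediate vector only on $J_i$. We leave its other components unchanged, since in [3, Section 6] a processor works only on its own variables. The matrix formulas in the proof of [3, Theorem 3] correspond instead to a relaxed Jacobi step outside $J_i$. For that variant, the bound $2/(1+\rho)$ cannot be improved. Indeed, take $M=\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$, $q=-(1,1)^T$ and singleton blocks. The two sweeps send $0$ to $[\omega(2-\omega-\omega\rho)]_+(1,1)^T$, so the non-solution $0$ is fixed when $\omega\ge2/(1+\rho)$.

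To define the threshold, put

$$Q=1+2s+2s^2,\qquad P=Q(1+s-s^2)=1+3s+3s^2-2s^4 .$$

Note that $Q(s+g)=gP$. Consider the following conditions on a number $r>0$:

$$(1+2s)\,r\le1, \tag{I}$$

$$P\,r^2(\omega r-1+s)\le s(1-s), \tag{II}$$

$$\omega\, r\,(\omega r-1+s)\le s(1-s). \tag{III}$$

They are equivalent to $r\le r_1$, $r\le r_2$ and $r\le r_3$, respectively. Here $r_2$ is the unique positive number giving equality in (II), and

$$r_1=\frac1{2\omega-1},\qquad r_3=\frac{2-\omega+\sqrt{(2-\omega)(3\omega-2)}}{2\omega}.$$

We define

$$\rho_*(\omega)=\min\{r_1,r_2,r_3\}.$$

All three conditions hold strictly at $r=(1-s)/\omega$. Hence $\rho_*(\omega)>(2-\omega)/\omega$, whereas the hypothesis of [3] is $\rho<(2-\omega)/\omega$.

## 3. Preliminaries

Call $(u_k,v_k)$ the *input* of the index $k$. By (2) and (3),

$$(u_k,v_k)=(c_k,c_k)+\sum_{j\ne k}a_{kj}o_j,\qquad 
o_j=\begin{cases}(x_j,x_j),&j\notin J,\\ (y_j,y_j),&j\in J,\ j<k,\\ (x_j,x'_j),&j\in J,\ j>k.\end{cases} \tag{4}$$

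We call $o_j$ the *output* of $j$ to $k$. The *$w$-value* of a pair $(u,v)$ is

$$w=g(v-su)=u+g(v-u).$$

A compact convex set $K\subset\mathbb R^2$ is *admissible* if there are $\underline u\le\overline u$ with

$$\{(\underline u,\underline u),(\overline u,\overline u)\}\subseteq K\subseteq[\underline u,\overline u]^2 .$$

Minkowski sums and real multiples of admissible sets are admissible. Every nonempty bounded set lies in a smallest admissible set. Let $[\underline w,\overline w]\supseteq[\underline u,\overline u]$ be the range of $w$ on $K$, and put

$$V(K)=\overline u-\underline u,\qquad W(K)=\overline w-\underline w,\qquad \underline x=[\underline w]_+,\qquad \overline x=\max_K\,[\min\{\omega v,w\}]_+ .$$

**Lemma 1.** *For a fixed input $(u,v)$, the scalar formulas $y=[\omega u-sx]_+$ and $x'=[\omega v-sy]_+$ give*

$$x'=\big[\min\{\omega v,\ s^2x+(1-s^2)w\}\big]_+ . \tag{5}$$

*This map of $x$ is nondecreasing and $s^2$-Lipschitz, with fixed point $[\min\{\omega v,w\}]_+$. If $(u,v)$ lies in an admissible set $K$, then $X(K)=[\underline x,\overline x]$ contains that fixed point and is mapped into itself. The length of $X(K)$ is at most $W(K)$.*

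*Proof.* Formula (5) follows from $\omega(v-su)=(1-s^2)w$, and the fixed point is checked by substitution. The fixed point is at least $\underline x$, because $\underline w>0$ implies $\omega v\ge\underline u\ge\underline w$. Since $x'$ lies between $x$ and the fixed point, $X(K)$ is invariant. Finally, $\overline x\le[\overline w]_+$. ∎

Let $x$ range over $X(K)$ and $(u,v)$ over $K$. The outputs in (4) are then covered by two admissible sets:

- $\mathcal L(K)$, the convex hull of all the pairs $(x,x)$ and $(y,y)$;
- $\mathcal U(K)$, the convex hull of all the pairs $(x,x)$ and $(x,x')$.

We shall find a measure of size that these two operations increase by at most the factor $1/\rho_*(\omega)$. It plays the role of an extremal norm in the theory of switched systems (Barabanov [5]). Its constants are

$$r=\rho_*(\omega),\quad h=\min\Big\{g,\frac{s}{\omega r-1+s}\Big\},\quad \Lambda=r(s+g),\quad \kappa=\frac{g^2-h}{h+g-1},\quad\theta=h-\frac{g-h}{\kappa}.$$

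Direct substitution gives

$$\begin{gathered}g+\kappa\theta=(1+\kappa)h,\qquad \kappa(\theta+g-1)=g(g-1),\\ 1+\kappa=\frac{g(s+g)}{h+g-1},\qquad g-1-\kappa=\frac{g(h-\omega)}{h+g-1}.\end{gathered} \tag{6}$$

**Lemma 2.** *These constants satisfy:*

(a) $\omega gr\le(h+g-1)/h\le h$ *and* $\omega\le h\le g$;

(b) $\Lambda\le h$, $\ \omega\Lambda\le g$, $\ (1+2s)\Lambda\le s+g$ *and* $Q\Lambda\le h/r$;

(c) $1\le\theta\le h$, $\ \kappa(h-\theta)\le(h-1)^2$ *and* $\omega r(1+\kappa)h\le s+g$;

(d) $(\omega+\kappa)\Lambda\le(1+\kappa)h$;

(e) $h+g-1\le(h+s)h/(Qr)$.

*Proof.* (a) The first inequality restates $h\le s/(\omega r-1+s)$. If $h<g$, it is an equality and (III) reads $\omega gr\le h$, which gives the second inequality. If $h=g$, the second is $2g-1\le g^2$. Consequently $h^2-h\ge sg\ge s\omega=\omega^2-\omega$, so $h\ge\omega$.

(b) We have $\Lambda\le\omega gr\le h$. Condition (I) gives $\omega\Lambda/g=r(1+2s-s^3)\le1$ and the third inequality. The last inequality says $gPr^2\le h$. This is (II) if $h<g$, and it follows from $P\le(1+2s)^2$ and (I) if $h=g$.

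(c) By (6) and (a), $0<\kappa\le g-1$, so $\theta\ge1$. Also, $\kappa(h-\theta)=g-h$ lies in $[0,(h-1)^2]$ by (a). The last claim follows from (a) and the formula for $1+\kappa$.

(d) If $h=g$, use $\omega\Lambda\le g$ and $\Lambda\le h$. Otherwise (I) gives $1/h\le2s/(1+2s)$, and therefore

$$\frac{(\omega+\kappa)\Lambda}{(1+\kappa)h}=\frac{rg}{h}+rs\Big(1-s+\frac\omega h\Big)\le\frac1\omega+\frac{s(1+3s)}{(1+2s)^2}\le\frac1\omega+\frac s\omega=1 .$$

(e) By (I) and (a), $Qr=\omega r+s(1+2s)r\le\omega r+s\le1+s/h$. Hence $(h+s)h/(Qr)\ge h^2\ge h+g-1$. ∎

## 4. Convergence Theory

For admissible $K$ and $t\ge1$, let

$$\varphi_K(t)=\max_K\,\big(u+t(v-u)\big)-\underline u .$$

This is a convex function of $t$, with $\varphi_K(1)=V(K)$ and $\varphi_K(g)=\overline w-\underline u$. Taking both signs in the maximum, define

$$N(K)=\max\left\{\frac{\varphi_{\pm K}(h)}h,\ \ \frac{\varphi_{\pm K}(g)+\kappa\varphi_{\pm K}(\theta)}{(1+\kappa)h},\ \ \frac{W(K)}{s+g},\ \ \frac{r\,\big(sW(K)+\omega V(K)\big)}h\right\}. \tag{7}$$

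The functional $N$ is monotone under inclusion, subadditive under Minkowski sums, and unchanged by translations along the diagonal. Moreover, $N(tK)=|t|N(K)$.

**Lemma 3.** *For every admissible $K$, both $N(\mathcal L(K))$ and $N(\mathcal U(K))$ are at most $N(K)/r$.*

*Proof.* The two operations commute with positive scaling. It therefore suffices to assume $N(K)\le r$ and prove that both values are at most $1$.

*Step 1: reduction to $\underline u\ge0$.* If $\underline u<0$, translate $K$ along the diagonal until $\underline u=0$. Then $\underline x$ remains $0$, while $\overline x$, $y$ and $x'$ do not decrease. The translated set contains the input $(0,0)$, which gives $x'=0$ for every $x\ge0$. Hence the translation can only enlarge $\mathcal L(K)$ and $\mathcal U(K)$.

So assume $\underline u\ge0$. Then $X(K)\subseteq[\underline w,\overline w]$, and

$$\ell:=\overline x-\underline x\le W(K)\le\Lambda .$$

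*Step 2: the set $\mathcal L(K)$.* From $\varphi_{\pm K}(h)\le rh$ we get $|v-u|\le r$ on $K$. Hence $\varphi_{\pm K}(g)\le rh+(g-h)r=rg$. Since $y$ lies between $x$ and $\omega u-sx$, all the values $x$ and $y$ lie between

$$\min\{\underline w,\ \omega\underline u-s\overline w\}\quad\text{and}\quad\max\{\overline w,\ \omega\overline u-s\underline w\}.$$

The difference of these two numbers is

$$\max\{W(K),\ \omega\varphi_K(g),\ \omega\varphi_{-K}(g),\ sW(K)+\omega V(K)\},$$

which is at most $h$ by (7) and Lemma 2(a),(b). Thus $\mathcal L(K)$ is a diagonal segment with $V\le h$. It follows that

$$N(\mathcal L(K))\le\max\{1,\ h/(s+g),\ r(1+2s)\}=1.$$

*Step 3: the size of a projected drop.* Put

$$\Delta=\overline x-\omega\underline u,\qquad\varepsilon=[\ell-1]_+,\qquad\chi(t)=\frac{\omega g}{t+g-1}.$$

For $1\le t\le g$, the number $\mu=(\chi(t)-1)/s$ lies in $[0,1]$, and

$$\mu\,\omega v+(1-\mu)w=\chi(t)\big(u+t(v-u)\big).$$

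Therefore

$$\overline x\le\chi(t)\big(\varphi_K(t)+\underline u\big). \tag{8}$$

Let $\beta=\chi(h)\underline u\ge0$, so that $\omega\underline u=\beta(h+g-1)/g$. Taking $t=h$ in (8) and using Lemma 2(a), we get $\overline x\le1+\beta$. Hence $\varepsilon\le\beta$ and

$$g\Delta\le g-(h-1)\varepsilon . \tag{9}$$

Taking $t=\theta$ in (8) and using (6), we get $(g-1)\Delta\le\omega\kappa\varphi_K(\theta)-(h-\omega)\beta$. With (7) and Lemma 2(c), this gives

$$\omega\varphi_K(g)+(g-1)\Delta\le s+g-(h-\omega)\varepsilon . \tag{10}$$

Write $F=\mathcal U(K)$. Then $F\subseteq X(K)^2$ and $V(F)=\ell$. Every generating point $(x,x')$ of $F$ is of at least one of two kinds:

- a *regular point*, with $x'=s^2x+(1-s^2)\widetilde w$ for some $\widetilde w\in[\underline w,\overline w]$;
- a *drop*, with $\omega\underline u\le x'<x\le\overline x$.

Indeed, by (5), either $x'$ lies between $x$ and $s^2x+(1-s^2)w$, or $x'=\omega v<x$. The diagonal points are regular.

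*Step 4: the first two terms of $N(F)$.* Let $\varphi$ be either of $\varphi_{\pm F}$. At a regular point, $x+t(x'-x)$ is within $\max\{1,(1-s^2)t\}\Lambda$ of every point of $[\underline w,\overline w]$. At a drop, it lies in $[\overline x-t\Delta,\overline x]$. Thus

$$\varphi(t)\le\max\{\Lambda,\ (1-s^2)\Lambda t,\ \Delta t\}\le\max\{\Lambda,t\}, \tag{11}$$

where we used $\omega\Lambda\le g$ and (9). In particular, $\varphi(h)\le h$.

For the second term we must show $\varphi(g)+\kappa\varphi(\theta)\le g+\kappa\theta$. By (11), either $\varphi(g)\le\omega\Lambda$ or $\varphi(g)\le g\Delta$.

In the first case, the sum is at most $\omega\Lambda+\kappa\max\{\Lambda,\theta\}$, and Lemma 2(b),(d) apply.

In the second case, use the convexity of $\varphi$ with $\varphi(1)\le1+\varepsilon$ and $\varphi(h)\le h$. By Lemma 2(c),

$$\kappa\varphi(\theta)\le\kappa\theta+\frac{\kappa(h-\theta)}{h-1}\,\varepsilon\le\kappa\theta+(h-1)\varepsilon .$$

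Adding (9) gives the claim.

*Step 5: the last two terms of $N(F)$.* The $w$-values of regular points lie in $[\omega\underline w-s\overline x,\ \omega\overline w-s\underline x]$, an interval of length at most $(1+2s)\Lambda$. Those of drops lie in $[\overline x-g\Delta,\overline x]$, and $\overline x\le\omega\overline w-s\underline x$. Hence either $W(F)\le(1+2s)\Lambda$, or

$$W(F)\le\omega\overline w-\overline x+g\Delta=\omega\varphi_K(g)+(g-1)\Delta .$$

In the first case, Lemma 2(b) gives $W(F)\le s+g$ and $sW(F)+\omega\ell\le Q\Lambda\le h/r$.

In the second case, (10) gives $W(F)\le s+g$ and

$$sW(F)+\omega\ell\le f(\varepsilon):=s(s+g)-s(h-\omega)\varepsilon+\omega(1+\varepsilon).$$

Since $1+s+s^2\le g$, we have $f(0)\le\omega g\le h/r$. If $\varepsilon>0$, then $1+\varepsilon\le\Lambda\le\Lambda':=h/(Qr)$, and Lemma 2(e) gives

$$f(\Lambda'-1)-h/r=s\big(h+g-1-(h+s)\Lambda'\big)\le0 .$$

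As $f$ is affine, $f(\varepsilon)\le h/r$. All four terms of $N(F)$ are therefore at most $1$. ∎

The passage from Lemma 3 to convergence uses shrinking sets, as is usual for asynchronous iterations (see [6]).

**Theorem 1.** *Let $M$ be an $H_+$-matrix, let $1<\omega<2$, and suppose that $\rho<\rho_*(\omega)$. Then Method 2.1 converges to $z^*$ for all $q$, blocks, weights, schedules and initial vectors.*

*Proof.* Positive diagonal scaling of the variables commutes with the method. By the Perron–Frobenius theorem we may therefore assume $\|A\|_\infty=\vartheta r$ with $\vartheta<1$. Put $u^*=c+Az^*$, so that $z^*=[u^*]_+$.

For a set $T$ of steps, let $K_k(T)$ be the smallest admissible set containing $(u_k^*,u_k^*)$ and all inputs of $k$ computed at steps in $T$. This is defined whenever those inputs are bounded. Put

$$X_k(T)=X(K_k(T)),\qquad\nu(T)=\max_kN(K_k(T)).$$

By Lemma 1, $X_k(T)$ contains $z_k^*$ and has length at most $(s+g)\nu(T)$.

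Suppose that $T'\subseteq T$, and that every vector $x$ read at a step in $T'$ satisfies $\operatorname{dist}(x_j,X_j(T))\le\eta$ for all $j$. For a fixed input, $y$ and $x'$ are $1$-Lipschitz in $x$. So (4) gives

$$K_k(T')\subseteq(c_k,c_k)+\sum_{j<k}a_{kj}\mathcal L(K_j(T))+\sum_{j>k}a_{kj}\mathcal U(K_j(T))+[-\eta,\eta]^2 .$$

With $C=N([-1,1]^2)$, Lemma 3 yields

$$\nu(T')\le\vartheta\,\nu(T)+C\eta . \tag{12}$$

Next fix $k$, and write $d_p=\operatorname{dist}(z^p_k,X_k(T))$ and $\epsilon_p=\sum_{i\in J(p)}e_k^{(i)}$. For $p\in T$, Lemma 1 and convexity give

$$d_{p+1}\le(1-\epsilon_p)d_p+s^2\sum_{i\in J(p)}e^{(i)}_kd_{\tau_i(p)} . \tag{13}$$

First take $T'=T=\{0,\dots,m\}$ and $\eta=\|z^0-z^*\|_\infty$. By (13), $d_p\le\eta$ for $p\le m+1$. By (12), $\nu(T)\le C\eta/(1-\vartheta)$, independently of $m$. Hence all inputs and iterates are bounded.

Now take $T=T_m=\{m,m+1,\dots\}$. Since $\sum_p\epsilon_p=\infty$ and $\tau_i(p)\to\infty$, (13) gives $\limsup d_p\le s^2\limsup d_p$, so $d_p\to0$. For each $\eta>0$, inequality (12) therefore applies with $T'=T_{m'}$ for all large $m'$. The nonincreasing sequence $\nu(T_m)$ thus has a limit satisfying $\nu_\infty\le\vartheta\nu_\infty$, so $\nu_\infty=0$. Finally,

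$$\limsup_p|z_k^p-z^*_k|\le(s+g)\nu(T_m)$$

for every $m$, and hence $z^p\to z^*$. ∎

**Theorem 2.** *Let $M$ be an $H_+$-matrix, let $1<\omega<2$, and suppose that $\rho<r_1=1/(2\omega-1)$. If the projections in (2) and (3) are removed, Method 2.1 converges to $-M^{-1}q$ for all $q$, blocks, weights, schedules and initial vectors.*

*Proof.* Now $y=\omega u-sx$ and $x'=s^2x+(1-s^2)w$. Redefine $X(K)=[\underline w,\overline w]$. The $w$-values of the three outputs in (4) are $x$, $\omega u-sx$ and $\omega w-sx$. They all lie in $[\underline w-sW(K),\overline w+sW(K)]$. Hence Lemma 3 holds with $W$ in place of $N$ and $r_1$ in place of $r$, and the proof of Theorem 1 applies. ∎

## 5. Sharpness of the Threshold

In this section $r$ is a number in $(\rho_*(\omega),1)$, and $D=I$.

**Theorem 3.** *Let $1<\omega<2$ and $\rho_*(\omega)<r<1$. There exist an LCP$(I-A,q)$ with $\operatorname{diag}(A)=0$ and $\|A\|_\infty\le r$, fixed blocks and weights, and a periodic schedule with $|J(p)|=1$ and $\tau_i(p)=p$, with the following property. For all initial vectors in some ball, the iterates of Method 2.1 are bounded and have no limit.*

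*Proof.* As in [7], the schedule steers components to extreme values. We build a tree of indices that amplifies a difference between two outputs, and then let two copies of it drive each other.

*Step 1: settings and trees.* Let $k\in J$, and suppose that the input of $k$ in the sweeps on $J$ does not depend on $z_k$. The *setting* $(J,k)$ replaces $z_k$ by $[\min\{\omega v_k,w_k\}]_+$ and changes nothing else. Step 4 will approximate settings by steps of the method.

Consider a finite rooted tree of indices. The row of $A$ belonging to an inner index has nonzero entries only at its children. The rows of leaves will refer only to an index outside the tree. Each index is declared *early* or *late*, according as it is to be numbered before or after its parent. For the root, this refers to a parent attached later. Leaves are early.

The tree is *ready* if every leaf has value $0$ and input $(1/\omega,1/\omega)$. It *offers* a pair $o$ if there are a finite sequence of settings and a subset $J_0$ of the tree such that, whenever the tree is ready:

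- each setting $(J,k)$ in the sequence has $k$ inner and $J$ contained in the subtree of $k$;
- the sequence sets every inner index, and the final values do not depend on the initial inner values;
- afterwards, the sweeps on $J_0$ give the root the output $o$.

Attach one or two disjoint trees to a new root $k$. Choose one offered pair $o_j$ from each, run their sequences, and sweep $k$ together with their sets $J_0$. By (4), $k$ then has input $(c_k,c_k)+\sum a_{kj}o_j$. We may set $z_k=x$ with one such input and then prepare a second input without changing $z_k$. The new tree therefore offers $(x,x)$. It also offers $(y,y)$ if $k$ is early, and $(x,x')$ if $k$ is late, where $y$ and $x'$ are computed from the second input.

Call the new root *free* if $c_k$ is so large that no projection acts in these finitely many operations. A setting then gives $x=w$, and the sweeps give $y=\omega u-sx$ and $x'=s^2x+(1-s^2)w$. For free roots we record values only up to a common additive constant.

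*Step 2: amplification.* We use two kinds of trees.

- A *level of height $\lambda$* has an early root and offers $(a,a)$ and $(a+\lambda,a+\lambda)$ for some $a$.
- A *pulse of size $\xi$* has a late root and offers $(\xi,\xi)$, $(\xi,0)$ and $(0,(1-s^2)\xi)$.

A single leaf is a level of height $1$: its output is $(1,1)$ if it is swept and $(0,0)$ otherwise. Given a level of height $\lambda$, we make four constructions, using fresh copies of it as needed.

(i) Attach the level with coefficient $r$ to a free early root. Both $x$ and $u$ can be $0$ or $r\lambda$, so $y$ can be $\omega r\lambda$ or $-sr\lambda$. This is a level of height $(1+2s)r\lambda$.

(ii) Attach the level with coefficient $r$ to a late root with $c_k=-ra$. The inputs $(0,0)$ and $(r\lambda,r\lambda)$ make this a pulse of size $r\lambda$.

Given any pulse of size $\xi$, define $\xi'$ by

$$\frac1{\xi'}=\frac1{\omega r}\Big(\frac s\lambda+\frac{1-s}\xi\Big). \tag{14}$$

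Attach the level and the pulse to a late root, with coefficients $s\xi'/(\omega\lambda)$ and $-(1-s)\xi'/(\omega\xi)$. Their absolute values sum to $r$. Choose $c_k$ so that the outputs $(a,a)$ and $(\xi,\xi)$ give the input $(0,0)$. Then $(a+\lambda,a+\lambda)$ and $(\xi,0)$ give the input $(s\xi'/\omega,\xi'/\omega)$, for which $\omega v=w=\xi'$. By (5), the new tree is a pulse of size $\xi'$.

If $\omega r>1-s$, iterating (14) gives pulses whose sizes tend to

$$\lambda(\omega r-1+s)/s . \tag{15}$$

(iii) Attach a pulse of size $\xi$ with coefficient $r$ to a free early root. The input $(r\xi,0)$ sets $x=-sgr\xi$ and then gives $y-x=\omega(u-x)=\omega gr\xi$. This is a level of height $\omega gr\xi$.

(iv) Attach a pulse of size $\xi$ with coefficient $r$ to a free late root. The inputs $(r\xi,0)$ and $(0,(1-s^2)r\xi)$ have $w$-values $-sgr\xi$ and $\omega r\xi$, which differ by $\ell=r(s+g)\xi$. Up to a constant, the new tree offers $(0,(1-s^2)\ell)$ and $(\ell,s^2\ell)$. These have $w$-values $\omega\ell$ and $-s\ell$.

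Attach this tree with coefficient $r$ to a free early root. There $y$ can be $(\omega+s^2)r\ell$ or $-s\omega r\ell$. This is a level of height $Qr\ell=gPr^2\xi$.

Since $r>\rho_*(\omega)$, one of the three conditions fails. If (I) fails, construction (i) multiplies the height by a fixed factor greater than $1$. By (15), the same is true of (ii) followed by (iv) if (II) fails, and of (ii) followed by (iii) if (III) fails. Hence there is a level whose height satisfies $r(r\lambda-1)>1/\omega$.

*Step 3: closing the loop.* Take two copies $\mathcal T_1,\mathcal T_2$ of this level and two more indices $b_1,b_2$. Each leaf of $\mathcal T_i$ has constant $1/\omega$ and coefficient $-r$ at $b_i$. Thus $\mathcal T_i$ is ready when its leaves and $b_i$ have value $0$. Make $b_{3-i}$ the parent of the root of $\mathcal T_i$, with coefficient $r$ and constant $-ra-1$.

The early and late declarations orient a forest, so some numbering of the indices satisfies them all. This defines $A$ and $q=-c$.

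If $\mathcal T_1$ is ready, use it to set $b_2$ to $r\lambda-1$. Next set each leaf of $\mathcal T_2$ with a singleton block. Its input is strictly negative, so it becomes $0$. Then use $\mathcal T_1$ to set $b_2$ with input $(-1,-1)$, so that it also becomes $0$. Now $\mathcal T_2$ is ready. A *round* consists of these operations followed by the same operations with the subscripts exchanged.

A round sets every index. It sends all vectors for which $\mathcal T_1$ is ready to a single vector $\hat z$, for which $\mathcal T_1$ is again ready. Settings are continuous, and the two negative inputs above are strictly negative. So a round started near $\hat z$ still makes $\mathcal T_2$, and then $\mathcal T_1$, exactly ready. Two rounds therefore map a small closed ball $\mathcal B$ about $\hat z$ to the point $\hat z$.

*Step 4: realization.* Assign one processor to each distinct setting $(J,k)$ in a round. Its block is $J$, and its only nonzero weight is $e=1/n_k$ at $k$, where $n_k$ is the number of distinct settings of $k$. These weighting matrices sum to $I$.

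By Lemma 1, activating this processor moves $z_k$ towards the value of the setting, with contraction factor at most $1-e(1-s^2)$. Hence $m$ consecutive activations converge to the setting as $m\to\infty$, uniformly on bounded sets.

Replace each setting by $m$ activations, where $m$ is large and fixed. The resulting double round maps $\mathcal B$ into itself. If $\mathcal B$ is small enough, the component $b_2$ passes above $1/2$ and below $1/4$ during each double round, because $r\lambda-1>1/2$. Periodic repetition proves the theorem. ∎

When (III) fails, two processors suffice and the schedule is irrelevant.

**Theorem 4.** *Let $1<\omega<2$ and $r_3<r<1$. There exist an LCP$(I-A,q)$ with $\operatorname{diag}(A)=0$ and $\|A\|_\infty\le r$, two overlapping blocks with weights in $\{0,1\}$, and a vector $\hat z\ge0$ that is not the solution, such that Method 2.1 started at $\hat z$ stays there under every schedule.*

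*Proof.* Use the indices $0,1,\dots,n$. Put $\xi_n=r$ and

$$\frac1{\xi_k}=\frac1{\omega r}\Big(s+\frac{1-s}{\xi_{k+1}}\Big),\qquad k=n-1,\dots,1 .$$

As $n\to\infty$, $\xi_1$ tends to $(\omega r-1+s)/s$. Since (III) fails, we can fix $n$ with $\omega r\xi_1\ge1-s$.

Let $t_k(z)=z_0$ for even $k$ and $t_k(z)=1-z_0$ for odd $k$. Define $A$ and $c$ by

$$\begin{aligned}
(c+Az)_0&=\frac1\omega\Big(s+(1-s)\frac{z_1}{\xi_1}\Big),\\
(c+Az)_k&=\frac{\xi_k}\omega\Big(s\,t_k(z)+(1-s)\Big(1-\frac{z_{k+1}}{\xi_{k+1}}\Big)\Big),\qquad1\le k<n,\\
(c+Az)_n&=\xi_n\,t_n(z).
\end{aligned}$$

Every absolute row sum of $A$ is at most $r$. Let $J_1=\{0,\dots,n\}$ and $J_2=\{1,\dots,n\}$. Let $E_1$ select the even indices and $E_2$ the odd ones. Put $\hat z=(0,\xi_1,\dots,\xi_n)^T$.

Starting from $\hat z$, processor 1 has $y_0=1$ and processor 2 has $y_0=0$. For $k\ge1$, each processor therefore sees $t_k=1$ at the indices it writes and $t_k=0$ at the others. We claim that $x'_k=t_k\xi_k$.

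For $k=n$ the input is $(t_n\xi_n,t_n\xi_n)$, and the claim follows from (5). Suppose that it holds for $k+1$. If $t_k=1$, then $x'_{k+1}=0$, so the input of $k$ is $(s\xi_k/\omega,\xi_k/\omega)$ and $x'_k=\xi_k$. If $t_k=0$, then $x'_{k+1}=\xi_{k+1}$, so the input is $(0,0)$ and $x'_k=0$. This proves the claim.

In particular, processor 1 has $x'_1=0$, so $v_0=s/\omega$ and $x_0'=[s-s]_+=0$. Both processors thus reproduce every component that they write. However, $(M\hat z+q)_0=-1/\omega<0$, so $\hat z$ is not the solution. ∎

**Corollary.** *Let $1<\omega<2$ and $0<r<1$. Method 2.1 converges to the solution for all $H_+$-matrices with $\rho<r$, and for all $q$, blocks, weights, schedules and initial vectors, if and only if $r\le\rho_*(\omega)$. Moreover:*

(a) *if $\omega\le3/2$, then $\rho_*(\omega)=r_1$;*

(b) *if $\omega=8/5$, then $\rho_*(\omega)=r_2<\min\{r_1,r_3\}$;*

(c) *if $\omega\ge5/3$, then $\rho_*(\omega)=r_3<r_1$, and this threshold is also exact for two synchronous processors;*

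(d) *if $r\le2/5$, then $r\le\rho_*(\omega)$ is equivalent to (1).*

*Proof.* The first statement combines Theorems 1 and 3.

(a) At $r=r_1$ we have $\omega r\le1$ and $Pr^2\le1$. Also $\omega r-1+s=2s^2/(1+2s)\le s(1-s)$ when $s\le1/2$. So (II) and (III) hold.

(b) At $r=0.453$, the left sides of (I), (II) and (III) are $0.9966$, $0.2413\ldots$ and $0.2354\ldots$, while $s(1-s)=0.24$. Only (II) fails.

(c) We have $1+2s<\frac32\omega$ and $\frac32\omega^2-P=\frac12-\frac32s^2+2s^4>0$. So whenever $\omega r\le2/3$, condition (I) holds strictly and (III) implies (II). For $s\ge2/3$, the inequalities $\frac23(s-\frac13)\ge\frac29\ge s(1-s)$ show that $\omega r_3\le2/3$. Hence $\rho_*(\omega)=r_3<r_1$. Theorem 4 gives the synchronous statement.

(d) By (c) when $\omega\ge5/3$, and by $\omega r\le2/3$ otherwise, $r\le\rho_*(\omega)$ is equivalent to (III). That condition reads

$$(1+r+r^2)\omega^2-(3+2r)\omega+2\le0 .$$

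The left side is negative at $\omega=1$, and its larger root is the bound in (1). ∎

## 6. Numerical Illustrations

Table 1 compares the bounds on $\rho$.

**Table 1: Bounds on $\rho$ that guarantee convergence**

| $\omega$ | 1.2 | 1.5 | 1.6 | 5/3 | 1.8 | 1.9 | 1.99 |
|---|---|---|---|---|---|---|---|
| $(2-\omega)/\omega$, from [3] | 0.667 | 0.333 | 0.250 | 0.200 | 0.111 | 0.053 | 0.005 |
| $\rho_*(\omega)$, exact | 0.714 | 0.500 | 0.452 | 0.400 | 0.285 | 0.186 | 0.053 |
| $r_1$, without projection | 0.714 | 0.500 | 0.455 | 0.429 | 0.385 | 0.357 | 0.336 |

A false fixed point can be attracting even with two unknowns. Take $\omega=1.9$ and

$$M=\begin{pmatrix}4&-1\\1&4\end{pmatrix},\qquad q=-\begin{pmatrix}9\\4\end{pmatrix},$$

with $J_1=\{1,2\}$, $J_2=\{2\}$, $E_1=\operatorname{diag}(1,0)$ and $E_2=\operatorname{diag}(0,1)$. The solution $z^*=(40/17,\,7/17)^T$ is positive. Since $\rho=1/4<r_1$, the unprojected method converges to it from every initial vector.

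Near $\hat z=(0,1)^T$, processor 1 obtains $y_1\approx4.75$ and hence $y_2=x'_2=0$. The updates of the two processors are then exactly

$$z_1\leftarrow[\,0.81z_1-0.4275(z_2-1)\,]_+,\qquad z_2\leftarrow1+0.81(z_2-1)-0.0475z_1 .$$

Together they form a contraction with factor $0.9525$ in the norm $\max\{|x_1|/3,|x_2|\}$, with fixed point $\hat z$. So the projected method converges to $\hat z$ from all nearby vectors under every schedule (see [6]).

Here $M\hat z+q=(-10,0)^T$, yet $\hat z^T(M\hat z+q)=0$. A stopping test based only on $|z^T(Mz+q)|$, such as the one in [3, Section 6], would accept this limit. Outside the convergence domain, the sign of $Mz+q$ must be tested as well.

Our examples use nonsymmetric matrices and overlapping blocks. We have not determined the thresholds for symmetric matrices or for disjoint blocks, nor the behaviour at $\rho=\rho_*(\omega)$ itself.
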